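# On-Line Learning Works Efficiently without Knowing or Storing the Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amari (1998) showed that a learner which keeps only its current estimate can be Fisher efficient. His learner must be given the Fisher information matrix, or the Hessian of the risk when the teacher is unrealizable. Known efficient methods that do without this knowledge store additional vectors or a matrix. We prove that neither the knowledge nor the storage is needed. For a smooth loss on a compact convex parameter set, we construct one deterministic rule whose only state is the estimate and the time. It attains the efficient covariance in mean square for every teacher, realizable or not, that satisfies a moment condition and the usual stability condition at a nondegenerate interior optimum. Its increments and their Lipschitz constants are of order $\lambda_t/t$, where $\lambda_t$ may tend to infinity arbitrarily slowly. A bounded $\lambda_t$ is not enough, even for a simple perceptron with two possible input distributions.

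## 1 Introduction

In on-line learning as formulated by Amari (1998), the new estimate is computed from the current estimate, the current example and the time. His Theorem 2 states that the natural gradient rule
$$w_t=w_{t-1}-\frac1t\,G^{-1}(w_{t-1})\nabla l(z_t,w_{t-1})\tag{1.1}$$
is Fisher efficient for a realizable teacher, under conditions that ensure convergence. Related results are due to Sakrison (1965), Fabian (1978) and Sharia (2007). The rule needs the Fisher metric $G$, which for a perceptron depends on the unknown input distribution. For an unrealizable teacher, Amari replaces $G$ by the Hessian $K$ of the risk, which depends on the teacher itself.

Two remedies are known. One estimates the matrix recursively (Venter, 1967; Wei, 1987; Amari et al., 2000; Godichon-Baggioni et al., 2026). The other averages the iterates or the gradients (Ruppert, 1988; Polyak and Juditsky, 1992; Li et al., 2020; Wang et al., 2026). Both enlarge the state of the learner. Averaging of iterates, the most economical, keeps $2n$ numbers in order to estimate $n$.

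Can a learner be efficient when it neither knows the metric nor keeps anything but its estimate? Some regularity must be required, since an arbitrary rule could hide a second vector in the digits of the first. We require the increment, and its Lipschitz constant in $w$, to be of order $\lambda_t/t$, and call $\lambda_t$ the gain. The rule (1.1) has constant gain in smooth problems.

We prove that the answer is yes for every gain tending to infinity (Theorem 1), and in general no for constant gain (Theorems 2 and 3). Theorem 1 thus removes both realizability and knowledge of the metric from Amari's efficiency statement, without adding a state variable. We know of no earlier rule with these properties. We assume a compact convex parameter set, Lipschitz second derivatives with twelve moments, and a stability condition that excludes other local minima. The smoothness and moment conditions are stronger than those needed for averaging.

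The rule lets the examples deform the coordinates, takes ordinary gradient steps, and lets further examples undo the deformation. Steering a family of systems with an unknown parameter by one open-loop schedule is the idea of ensemble control (Li and Khaneja, 2006; Agrachev et al., 2016). Working in an occupied register and restoring it afterwards comes from reversible and catalytic computation (Bennett, 1973; Buhrman et al., 2014).

Section 2 constructs the deformations, and section 3 turns them into learning steps. Efficiency is proved in section 4. Section 5 treats constant gain, and section 6 applies both results to perceptrons.

## 2 Natural Gradient by a Change of Coordinates

If $\Phi(y)=aMy$ with $a>0$, then $\Phi^{-1}(\Phi(y)+a\xi)=y+M^{-1}\xi$. An ordinary step in the new coordinates is therefore a natural gradient step in the old ones. This $\Phi$ is of no direct use, because it moves the estimate far away. Moreover, a learner who sees only unbiased samples of $M$ can directly follow only vector fields that are affine in $M$.

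A *program* is a finite list of pairs $(\alpha_i,V_i)$. Here $\alpha_i$ is a real affine function of a matrix $M$, and $V_i$ is a smooth vector field on $\mathbb R^n$, bounded together with each of its derivatives. For a given $M$, the program follows the fields $\alpha_i(M)V_i$ in order, each for unit time. This defines a diffeomorphism $\Phi$, whose dependence on $M$ we suppress. The reversed list with fields $-V_i$ gives $\Phi^{-1}$ for every $M$. Put
$$\Theta(y,\xi)=\Phi^{-1}(\Phi(y)+a\xi),\qquad A(y)=\partial_\xi\Theta(y,0)=aD\Phi(y)^{-1},\qquad B(y)=\partial^2_\xi\Theta(y,0).$$
Let $\mathcal K_k$ be the set of symmetric matrices with eigenvalues in $[1/k,k]$.

**Lemma 1.** For each integer $k\ge1$ there are $a>0$ and programs $\Phi_1,\dots,\Phi_J$ such that, for all $M\in\mathcal K_k$, every trajectory of every program has diameter at most $1/k$, and
$$\frac1J\sum_j\|A_j(y)-M^{-1}\|^2\le\frac1{k^2},\qquad \Big\|\frac1J\sum_jB_j(y)\Big\|\le\frac1k\qquad(y\in\mathbb R^n).\tag{2.1}$$

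**Proof.** *Step 1.* We find $a_0>0$ and a program $\Psi$ with $\mathbb Z^n$-periodic fields such that
$$\|a_0D\Psi(0)^{-1}-M^{-1}\|\le\frac1{4k}\qquad(M\in\mathcal K_k).\tag{2.2}$$

For $n=1$, translate by $M/(4k)$. Then follow a smooth periodic field equal to $(\log2)\,y\log y$ on $[1/(32k^4),1/2]$. Its time-one map is $y\mapsto y^2$ near $M/(4k)$. Hence $D\Psi(0)=M/(2k)$, and we take $a_0=1/(2k)$.

For $n\ge2$, take indices $i,j$, possibly equal, and choose $r\ne j$. Translate by $\alpha(M)e_r$, follow the field
$$\frac\gamma{2\pi}\cos(2\pi y_r)\sin(2\pi y_j)\,e_i,$$
and translate back. The field vanishes at $\alpha(M)e_r$. The composite therefore fixes the origin, and its derivative there is $\exp\{\gamma\cos(2\pi\alpha(M))E_{ij}\}$, where $E_{ij}=e_ie_j^T$. Concatenating such programs with the same $i,j$ adds the exponents.

Finite sums of the functions $\gamma\cos(2\pi\alpha(M))$ form an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, we can approximate $\exp\{\varphi(M)E_{ij}\}$ uniformly on $\mathcal K_k$ for any continuous $\varphi$. Gaussian elimination writes $M$ continuously as a product of a lower unitriangular, a positive diagonal and an upper unitriangular matrix. Thus $M$ is a fixed finite product of such exponentials, and (2.2) follows with $a_0=1$.

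*Step 2.* By periodicity and compactness, $\|a_0D\Psi(y)^{-1}\|\le D_0$ for all $y$ and all $M\in\mathcal K_k$. For small $\beta>0$, choose a smooth 1-periodic function $v$ with $v'\ge-1$ and $v(y)=-y$ on $|y|\le\frac12-\beta$. Let $S$ be the time-one map of $\log(1/\rho)\,(v(y_1),\dots,v(y_n))$, where $0<\rho<1$. Then $DS$ is diagonal with entries at least $\rho$, and $S(y)=\rho y$ on the cube $\max_i|y_i|\le\frac12-\beta$.

For $\Phi=\Psi\circ S$ and $a=\rho a_0$,
$$A(y)=\rho\,DS(y)^{-1}\,a_0D\Psi(S(y))^{-1}.$$
This has norm at most $D_0$ everywhere. For small $\rho$ it is within $1/(2k)$ of $M^{-1}$ on the cube. So for small $\beta$,
$$\int_{[0,1]^n}\|A(y)-M^{-1}\|^2dy\le\frac1{4k^2}+2n\beta(D_0+k)^2\le\frac1{2k^2}.\tag{2.3}$$

*Step 3.* For $R(y)=\pm y/d+y'$, the map $R^{-1}\Phi R$ is again given by a program. Its function $\Theta$ is $R^{-1}\Theta(Ry,\pm\xi/d)$, with derivatives $A(Ry)$ and $\pm B(Ry)/d$ at $\xi=0$. Its trajectories are those of $\Phi$ scaled by $d$. Fix $d$ so small that their diameters are at most $1/k$.

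Let $\Phi_1,\dots,\Phi_J$ be these programs, for both signs and all $y'$ in a uniform grid of $[0,1)^n$. Since $A$ and $B$ are periodic, the averages in (2.1) are Riemann sums. As the grid is refined, they converge uniformly in $y$ and $M$. The first tends to the integral in (2.3). The second tends to zero, because the two signs cancel. ∎

## 3 Learning without the Metric

### A. Teachers and rules

Let $Q\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $\Pi$ be the Euclidean projection onto it. The loss $l(z,w)$ is twice differentiable in $w$. We assume that, for some function $b(z)\ge1$ and all $w,w'\in Q$,
$$|\nabla l(z,w)|\le b(z),\quad\|\nabla^2l(z,w)\|\le b(z),\quad\|\nabla^2l(z,w)-\nabla^2l(z,w')\|\le b(z)|w-w'|.\tag{3.1}$$

A teacher $q$ generates independent examples $z_1,z_2,\dots$ with distribution $q$. Its risk is $L(w)=E[l(z,w)]$. We call it *admissible* if $E[b^{12}]<\infty$ and, for some interior point $w^*$ of $Q$ and some $\mu>0$,
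$$(w-w^*)\cdot\nabla L(w)\ge\mu|w-w^*|^2\qquad(w\in Q).\tag{3.2}$$
Neither convexity nor realizability is assumed. Condition (3.2) implies that $w^*$ is the unique minimizer of $L$, that $\nabla L(w^*)=0$, and that $K=\nabla^2L(w^*)\ge\mu I$. Put
$$\Sigma=E[\nabla l(z,w^*)\nabla l(z,w^*)^T],\qquad\psi(z)=-K^{-1}\nabla l(z,w^*).$$

A *rule with gain* $\lambda_t$ is a recursion, started at a point $w_0\in Q$,
$$w_t=\Pi\Big(w_{t-1}+\frac1tH_t(z_t,w_{t-1})\Big),\tag{3.3}$$
where the $H_t$ are fixed measurable functions satisfying
$$|H_t(z,w)|\le\lambda_tb(z),\qquad|H_t(z,w)-H_t(z,w')|\le\lambda_tb(z)|w-w'|.\tag{3.4}$$

Our rule consists of blocks of consecutive steps, each block having a reference time $s$. A *gradient block* with coefficient $a$ repeats
$$w_t=\Pi\Big(w_{t-1}-\frac as\nabla l(z_t,w_{t-1})\Big).\tag{3.5}$$
A *flow block* of length $m$ for the pair $(\alpha,V)$ repeats $m$ times
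$$w_t=\Pi\Big(w_{t-1}+\frac1{m\sqrt s}\,\alpha\big(\nabla^2l(z_t,w_{t-1})\big)\,V(\sqrt s\,w_{t-1})\Big).\tag{3.6}$$

Let $\mathcal Q_k$ be the class of admissible teachers for which $E[b^{12}]\le k$, (3.2) holds with $\mu=1/k$, and $w^*$ is at distance at least $1/k$ from $\partial Q$. These classes increase and exhaust the admissible teachers. On $\mathcal Q_k$ we have $K\in\mathcal K_k$.

In sections 3 and 4 we take $q\in\mathcal Q_{k_0}$ and $k\ge\max(k_0,3)$, and fix the programs of Lemma 1 for each $k$. Constants $c$ depend only on $n$ and $k_0$. Constants $C$ depend only on $n$ and $k$. Thresholds such as "$s$ large enough" are uniform over $\mathcal Q_k$ and over starting points.

We write $\|\cdot\|_p$ for the $L^p$ norm and use the following martingale inequality (Burkholder, 1973). If $m$ martingale differences have $L^p$ norms at most $\nu$, where $p\ge2$, then the largest norm of their partial sums has $L^p$ norm at most $\mathrm{const}\cdot\nu\sqrt m$.

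In Lemmas 2 and 3 we put
$$X_t=\sqrt s\,(w_t-w^*),\qquad u=X_s,$$
and all expectations and norms are conditional on $z_1,\dots,z_s$.

### B. Cycles

A *cycle* with parameter $h$, starting after step $s$, uses the reference time $s$. For $j=1,\dots,J$ it runs

1. the program $\Phi_j$, by flow blocks of length $\lceil h^2s\rceil$;
2. a gradient block of length $\lceil hs/J\rceil$, with the coefficient $a$ of Lemma 1;
3. the program $\Phi_j^{-1}$, by flow blocks of length $\lceil h^2s\rceil$.

For large $s$ it ends at a time $s'$ with $1+h\le s'/s\le1+h+Ch^2$. The next lemma shows that a cycle imitates (1.1) with $K$ in place of $G$.

**Lemma 2.** Put $W=s^{-1/2}\sum_{s<t\le s'}\psi(z_t)$. If $h$ is small enough and then $s$ is large enough,
$$\|X_t-u\|_4\le2/k+C\sqrt h\,(1+|u|)\qquad(s\le t\le s'),\tag{3.7}$$
$$\|X_{s'}-u\|_4\le C\sqrt h\,(1+|u|),\qquad|EX_{s'}-u|\le Ch(1+|u|),\tag{3.8}$$
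$$\|X_{s'}-u-W\|_2\le c\sqrt h/k+Ch(1+|u|),\tag{3.9}$$
$$|EX_{s'}-(1-h)u|\le ch(1+|u|)/k+Ch^{3/2}(1+|u|^2).\tag{3.10}$$

**Proof.** We first dispose of the projection. The length of the path of $w_t$ during the cycle is at most
$$\Lambda=\frac as\sum_{\text{gradient steps}}b(z_t)+\frac C{\lceil h^2s\rceil\sqrt s}\sum_{\text{flow steps}}b(z_t).$$
For large $s$ we have $\|\Lambda\|_8\le Ch$ and $\|\Lambda-E\Lambda\|_8\le C/\sqrt s$. If $|w_s-w^*|\ge1/(2k)$, then $|u|\ge\sqrt s/(2k)\ge1/h$ and $\|X_t-u\|_4\le Ch|u|$. Since $\|W\|_2\le C\sqrt h$, all the assertions follow in this case.

Suppose now that $|w_s-w^*|<1/(2k)$. Call an error *negligible* if its $L^4$ norm is at most $C_h(1+|u|)/\sqrt s$, where $C_h$ may also depend on $h$. For large $s$ this is below $h^2(1+|u|)$.

Consider the recursion without the outer projection, with the derivatives of $l$ evaluated at $\Pi w_{t-1}$. Its path also has length at most $\Lambda$, and it agrees with the true recursion unless $\Lambda>1/(2k)$. For small $h$ we have $E\Lambda\le1/(4k)$. The two versions of $X_t$ then differ by at most
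$$2\sqrt s\,\Lambda\,1\{\Lambda>1/(2k)\}\le16k\sqrt s\,(\Lambda-E\Lambda)^2,$$
which is negligible. We may therefore use the unprojected recursion.

The $j$th gradient block adds $a\xi_j$ to $X$, where $\xi_j=-s^{-1/2}\sum\nabla l(z_t,\Pi w_{t-1})$ and the sum runs over the block. Put $\zeta_j=-s^{-1/2}\sum\nabla l(z_t,w^*)$. The $\zeta_j$ are independent and identically distributed, with mean zero, $E|\zeta_j|^2\le ch/J$ and $\|\zeta_j\|_4\le C\sqrt h$. We have
$$\xi_j=\zeta_j-s^{-1/2}\sum\nabla L(\Pi w_{t-1})+r_j,\tag{3.11}$$
where $r_j$ is a sum of martingale differences bounded by $(b(z_t)+k)|X_{t-1}|/s$.

Let $\bar X=\max_t\|X_t\|_4$, which is finite. The last two terms of (3.11), and their partial sums, have $L^4$ norms at most $Ch\bar X$ and $C\bar X/\sqrt s$. A flow block moves $X$ by at most $C$ in $L^4$. Hence $\bar X\le|u|+C+\bar X/2$ for small $h$ and large $s$, and so
$$\bar X\le C(1+|u|),\qquad\|\xi_j-\zeta_j\|_4\le Ch(1+|u|).\tag{3.12}$$

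In a flow block of length $m$, the point $\sqrt s\,w_t$ follows the Euler scheme for the field $\alpha(K)V$, with two perturbations at each step. As $\alpha$ is affine, these are a martingale difference bounded by $Cb(z_t)/m$ and a bias bounded by $C|X_{t-1}|/(m\sqrt s)$. By the martingale inequality and Gronwall's inequality, the deviation from the exact flow has $L^4$ norm at most $C/\sqrt m+C\bar X/\sqrt s$. It is negligible.

Take $M=K$ in Lemma 1. Let $F(\xi_1,\dots,\xi_J)$ be the displacement of the point $\sqrt s\,w_s$ under the successive maps $\Theta_1(\cdot,\xi_1),\dots,\Theta_J(\cdot,\xi_J)$. All the maps involved are $C$-Lipschitz, so
$$X_{s'}-u=F(\xi)+\text{negligible}.\tag{3.13}$$
The derivatives of $F$ of orders one to three are bounded by $C$. Because $\Theta_j(\cdot,0)$ is the identity,
$$F(0)=0,\qquad\partial_{\xi_j}F(0)=A_j,\qquad\partial^2_{\xi_j}F(0)=B_j,$$
with $A_j$ and $B_j$ evaluated at $\sqrt s\,w_s$.

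A representation like (3.13) holds after each value of $j$ is completed. In between, the two programs each move $X$ by at most $1/k$ plus a negligible error. With the bounds on (3.11) and its partial sums, this proves (3.7) and the first part of (3.8).

In the Taylor expansion of $F(\zeta)$, the linear terms and the quadratic terms involving two different blocks have mean zero. By (2.1),
$$|EF(\zeta)|\le\tfrac12\Big|E\sum_jB_j[\zeta_1,\zeta_1]\Big|+Ch^{3/2}\le ch/k+Ch^{3/2}.\tag{3.14}$$
Together with (3.12), this proves the second part of (3.8).

Next, $F(\xi)$ differs from $\sum A_j\zeta_j$ by at most $Ch(1+|u|)$ in $L^2$. By independence and (2.1),
$$\Big\|\sum_j(A_j-K^{-1})\zeta_j\Big\|_2\le c\sqrt h/k.$$
The sum $K^{-1}\sum\zeta_j$ omits from $W$ only the flow steps, of which there are at most $Ch^2s$. They contribute at most $Ch$ in $L^2$. This proves (3.9).

Finally, $|\sqrt s\,\nabla L(\Pi w_t)-KX_t|\le C|X_t|^2/\sqrt s$. This is Taylor's formula when $w_t\in Q$, and follows from $|X_t|\ge\sqrt s/k$ otherwise. Inserting it and (3.7) into (3.11) gives
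$$E\Big|\xi_j-\zeta_j+\frac hJKu\Big|\le\frac{ch}{Jk}+Ch^{3/2}(1+|u|^2).$$
By (3.12) and the bound on the second derivatives of $F$,
$$E\Big|F(\xi)-F(\zeta)-\sum_jA_j(\xi_j-\zeta_j)\Big|\le Ch^{3/2}(1+|u|^2).$$
From (2.1) we have $J^{-1}\sum\|A_j\|\le c$ and $\|J^{-1}\sum A_jK-I\|\le c/k$. Combining these bounds with (3.14) proves (3.10). ∎

### C. Stabilizers

The estimate (3.10) is useless for very large $|u|$. We therefore need an operation that reduces large errors and leaves typical ones almost unchanged.

Let $N\ge3$ be an integer. Let $v$ be the 1-Lipschitz triangular wave of period $1/N$ with $v(y)=-y$ for $|y|\le1/(4N)$. A *stabilizer* starting after step $s$ consists of $N^{24}$ pairs of blocks, all with reference time $s$ and length $m=\lceil N^{-25}s\rceil$. Each pair is a gradient block with coefficient $N^2$, followed by a flow block with $\alpha=1$ and $V(y)=(v(y_1),\dots,v(y_n))$. For large $s$ it ends at a time $s'\le(1+3/N)s$.

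**Lemma 3.** If $N$ is large enough and then $s$ is large enough,
$$\|X_{s'}\|_4\le e^{-N/(4k)}|u|+cN^{22},\tag{3.15}$$
$$E|X_t-u|^2\le c/N+c|u|^2\,1\{|u|>N\}\qquad(s\le t\le s').\tag{3.16}$$

**Proof.** Put $\mu=1/k_0$. Projection does not increase the distance to $w^*$. We use
$$|X+D|^4\le|X|^4+4|X|^2X\cdot D+8|X|^2|D|^2+3|D|^4.\tag{3.17}$$
By (3.2) and Young's inequality, a gradient step satisfies
$$E|X_t|^4\le(1-2\mu N^2/s)\,E|X_{t-1}|^4+cN^6/s.$$
It follows that $\|X_t\|_4\le\max\{e^{-\mu N^2/(4s)}\|X_{t-1}\|_4,\ cN\}$. A flow block moves $X$ by at most $\sqrt n/N$. Summing a geometric series gives
$$\|X_t\|_4\le\exp(-i\mu N^{-23}/4)\,|u|+cN^{22}\tag{3.18}$$
whenever $i$ pairs have been completed. This proves (3.15). It also proves (3.16) when $|u|>N^{22}/(64k_0)$, a threshold that exceeds $N$ for large $N$.

Let $|u|\le N^{22}/(64k_0)$. Within a gradient block, the largest partial sum of the terms
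$$N^2s^{-1/2}\{\nabla l(z_t,w_{t-1})-\nabla L(w_{t-1})\}$$
has $L^{12}$ norm at most $cN^{-21/2}$. Outside an event of probability $cN^{24}N^{-114}=cN^{-90}$, all these partial sums, in all blocks, are at most $1/(16N)$. By (3.18) and the Cauchy–Schwarz inequality, the exceptional event contributes at most $cN^{44}N^{-45}$ to (3.16).

Consider the complementary event. As long as $|X_t-u|\le2\sqrt n/N$, the projection is inactive for large $s$, and the drift in a gradient block is at most
$$2k_0N^{-23}(|u|+2\sqrt n/N)\le1/(16N).$$
The block then moves $X$ by at most $1/(8N)$.

Fix a coordinate of $\sqrt s\,w_t$, and an interval $[i/N,(i+1)/N]$ containing its initial value. The map $y\mapsto y+v(y)/m$ is monotone, and $(1-1/m)^m\le1/2$. Hence a point within $1/(4N)$ of this interval stays so during a flow block, and ends within $1/(8N)$ of it. By induction over the steps, every coordinate remains within $1/(4N)$ of its interval. Thus $|X_t-u|\le2\sqrt n/N$ throughout, which completes (3.16). ∎

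## 4 One Rule Is Efficient for All Admissible Teachers

We compare the normalized error with the efficient linear statistic by putting
$$u_t=\sqrt t\,(w_t-w^*),\qquad S_t=\frac1{\sqrt t}\sum_{i\le t}\psi(z_i),\qquad Y_t=u_t-S_t.\tag{4.1}$$

**Theorem 1.** Assume (3.1), and let $\lambda_t>0$ tend to infinity. There is a rule with gain $\lambda_t$, not depending on the teacher, such that $E|Y_t|^2\to0$ for every admissible teacher and every $w_0\in Q$. In particular, $u_t$ converges in distribution to $N(0,K^{-1}\Sigma K^{-1})$, and
$$\lim_{t\to\infty}t\,E[(w_t-w^*)(w_t-w^*)^T]=K^{-1}\Sigma K^{-1}.\tag{4.2}$$

**Proof.** A *round of level* $k$ starts at a time $t_0$ with a stabilizer, which ends at a time $t_1$. It then runs cycles until one of them ends at or after $kt_1$. For each $k\ge3$ we choose $N$, then $h$, and then the earliest permitted starting time.

By (3.8) and (3.17), a cycle from $s$ to $s'$ satisfies
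$$1+E|u_{s'}|^4\le(1+Ch)(1+E|u_s|^4).$$
A round contains at most $1+2h^{-1}\log k$ cycles. So at every endpoint $s$ of a cycle, $\|u_s\|_4\le C_1(1+\|u_{t_1}\|_4)$, where $C_1$ depends on neither $h$ nor $N$.

Choose $N\ge k$ so that Lemma 3 applies and $4C_1e^{-N/(4k)}\le1$. Then (3.15) gives, at these endpoints,
$$\|u_s\|_4\le\tfrac12\|u_{t_0}\|_4+\Gamma_k.\tag{4.3}$$
The constant $\Gamma_k\ge1$ is independent of $h$ and of $q\in\mathcal Q_k$, and we take it nondecreasing in $k$. Next choose $h$ so small that Lemma 2 applies, that $s'\le2s$, and that
$$C\sqrt h\,\Gamma_k^2\le\frac1k,\qquad\frac{1+h/2}{1+h}\le\Big(\frac s{s'}\Big)^{1/4}.\tag{4.4}$$
The first inequality is imposed for each of the finitely many constants $C$ used below.

Every block has length at least a fixed fraction of its reference time $s$, and its steps satisfy $t\le2s$. By (3.1), (3.5) and (3.6), rounds of level $k$ therefore satisfy (3.4) with a constant gain $\bar\lambda_k$. Choose strictly increasing integers $s_k$ such that the preceding estimates hold for $s\ge s_k$ and $\lambda_t\ge\bar\lambda_k$ for $t\ge s_k$.

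The rule does nothing until time $s_3$. It then runs successive rounds, each at the largest level $k$ for which $s_k$ has been reached. The schedule is deterministic, the gain is $\lambda_t$, and the level tends to infinity.

Now fix a teacher in $\mathcal Q_{k_0}$. All moments of $u_t$ are finite, since $Q$ is bounded. Iterating (4.3) shows that $\|u_s\|_4\le3\Gamma_k$ at all cycle endpoints of all sufficiently late rounds. Put $\Delta_t=E|Y_t|^2$, and note that $\|S_t\|_4\le c$.

Consider a stabilizer. Since $|u_t|\le2\max(|Y_t|,|S_t|)$,
$$E\big[|u_{t_0}|^2\,1\{|u_{t_0}|>N\}\big]\le4\Delta_{t_0}+c/N^2.$$
During the stabilizer, $t/t_0\le1+3/N$ and $\|S_t-S_{t_0}\|_2^2\le c/N$. Hence (3.16) gives
$$\Delta_t\le c(\Delta_{t_0}+1/k)\qquad(t_0\le t\le t_1).\tag{4.5}$$

For a cycle, we have the identity
$$\sqrt{s'/s}\;Y_{s'}=Y_s+D,\qquad D=\frac{s'}sX_{s'}-u_s-W.$$
Because $|s'/s-1-h|\le Ch^2$, the conditional $L^2$ norm and the conditional mean of $D$ obey bounds of the form (3.9) and (3.10), respectively. Expanding the square and using $\|u_s\|_2\le\Delta_s^{1/2}+c$, $\|u_s\|_4\le3\Gamma_k$ and (4.4), we obtain
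$$(1+h)\Delta_{s'}\le\Delta_s+\frac{c_1h}k(1+\Delta_s),$$
where $c_1$ depends only on $n$ and $k_0$. Put $\eta=2c_1/k$, which is at most one in late rounds. Then
$$(1+h)(\Delta_{s'}-\eta)\le(1+h/2)(\Delta_s-\eta).$$
By (4.4) and (4.5), every cycle endpoint $s$ of the round satisfies
$$\Delta_s\le\eta+(t_1/s)^{1/4}\Delta_{t_1}\le c/k+c\,(t_1/s)^{1/4}\Delta_{t_0}.\tag{4.6}$$

At the end of the round, the coefficient of $\Delta_{t_0}$ is at most $ck^{-1/4}$, which is eventually below $1/2$. Hence $\Delta_{t_0}\to0$ along the rounds. By (4.5) and (4.6), $\Delta_t\to0$ also within stabilizers and at cycle endpoints. Within a cycle, (3.7) and (4.4) give $\|Y_t-Y_s\|_2\le c/k$. Thus $\Delta_t\to0$ along all times.

The remaining assertions follow from $E[S_tS_t^T]=K^{-1}\Sigma K^{-1}$ and the central limit theorem. ∎

**Remark.** For the log loss and a realizable teacher in a regular model, $K=\Sigma=G$. Then (4.2) is Fisher efficiency in the sense of Amari (1998), although the rule is never given $G$. In general, $K^{-1}\Sigma K^{-1}$ is the locally minimax covariance (Duchi and Ruan, 2021). The batch minimizer $\hat w_t$ of the training error satisfies $\sqrt t(\hat w_t-w^*)-S_t\to0$ in probability (van der Vaart, 1998, Theorem 5.23). Consequently $\sqrt t\,(w_t-\hat w_t)\to0$ in probability.

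## 5 Constant Gain Is Not Enough

We now show that $\lambda_t\to\infty$ cannot be dropped from Theorem 1. The result covers every rule of the form (3.3)–(3.4), with arbitrary dependence on time. Subscripts 0 and 1 refer to two teachers, and $Y_t$ is formed with the function $\psi$ of the teacher in force.

**Theorem 2.** Assume (3.1). Let $q_0,q_1$ be admissible teachers with the same $w^*$, such that $dq_1/dq_0$ exists and is bounded, $\Sigma_1$ is nonsingular, and $K_0\ne K_1$. Suppose that a rule has constant gain $\lambda$ and that $w_t\to w^*$ in probability under both teachers. Then there is no sequence of times $T\to\infty$ along which $Y_T\to0$ in probability under both.

**Proof.** Suppose there is such a sequence. Fix one of the teachers, a bounded function $f$ with $Ef(z)=0$, and a small $h>0$. Put $s=\lfloor(1-h)T\rfloor$. Here constants $C$ may depend on the teacher, $f$ and $\lambda$, but not on $h$ or $T$.

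For $s<t\le T$, run the rule a second time with $z_t$ replaced by an independent copy $z_t'$. Let $\delta_i$ be the original estimate minus the new one at time $i$. By (3.4),
$$|\delta_t|\le\frac\lambda t\{b(z_t)+b(z_t')\},\qquad|\delta_T|\le P|\delta_t|,\qquad P=\prod_{t<i\le T}\Big(1+\frac{\lambda b(z_i)}i\Big).\tag{5.1}$$
The product $P$ is independent of $z_t$ and $z_t'$. For large $T$ it satisfies $EP\le1+Ch$ and $EP^2\le C$.

The Efron–Stein inequality bounds a variance by half the sum of the mean squared changes under such replacements (Steele, 1986). It shows that the variance of $Y_T$ given $z_1,\dots,z_s$ is at most $C$.

Let $Y_T'$ be computed from the same first $s$ examples and independent later ones. Then $Y_T-Y_T'$ is bounded in $L^2$ and tends to zero in probability. The variable $Z=T^{-1/2}\sum_{s<t\le T}f(z_t)$ has mean zero, is bounded in $L^4$, and is independent of $Y_T'$. By uniform integrability, $E[Y_TZ]=E[(Y_T-Y_T')Z]\to0$. Written out, this is
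$$\frac1T\sum_{s<t\le T}\big\{T\,E[w_Tf(z_t)]-E[\psi f]\big\}\to0.\tag{5.2}$$

The second run is independent of $z_t$, so $E[w_Tf(z_t)]=E[\delta_Tf(z_t)]$. After time $s$, either run travels a distance of at most
$$\frac\lambda s\Big\{b(z_t')+\sum_{s<i\le T}b(z_i)\Big\}.$$
This is at most $Ch$ in mean, and also with probability tending to one. Since $w_s\to w^*$ in probability, we get $E|w_{t-1}-w^*|\le Ch+o(1)$. For small $h$, we also find that the projection is inactive in both runs after time $s$, with probability tending to one uniformly in $t$.

When it is inactive,
$$|\delta_T-\delta_t|\le(P-1)|\delta_t|,\qquad t\delta_t=H_t(z_t,w_{t-1})-H_t(z_t',w_{t-1}).$$
Using (5.1) and the Cauchy–Schwarz inequality on the remaining event, we obtain, uniformly in $t$,
$$\big|T\,E[w_Tf(z_t)]-E[H_t(z,w^*)f(z)]\big|\le Ch+o(1).$$
Put $\bar H_T(z)=(T-s)^{-1}\sum_{s<t\le T}H_t(z,w^*)$, a function which is the same for both teachers. Then (5.2) yields
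$$\limsup_T\big|E[(\bar H_T-\psi)f]\big|\le Ch.\tag{5.3}$$

Apply (5.3) to $q_1$ with a bounded $f$ of $q_1$-mean zero, and to $q_0$ with $f\,dq_1/dq_0$. The terms containing $\bar H_T$ coincide. Subtracting and letting $h\to0$ gives $E_1[(\psi_0-\psi_1)f]=0$ for every such $f$. Thus $(K_0^{-1}-K_1^{-1})\nabla l(z,w^*)$ is constant $q_1$-almost surely. Since $\Sigma_1$ is nonsingular, $K_0=K_1$, a contradiction. ∎

## 6 Perceptrons with an Unknown Input Distribution

Consider the simple perceptron of Amari (1998, section 6),
$$y=f(w^*\cdot x)+\varepsilon,\qquad f(r)=\tanh(r/2).$$
The noise $\varepsilon$ is $N(0,\sigma^2)$ and independent of the input $x$. Take $z=(x,y)$ and $l=\frac12\{y-f(w\cdot x)\}^2$. Then (3.1) holds with $b(z)=\mathrm{const}\cdot(1+|y|)(1+|x|)^3$. The Fisher metric is
$$G(w)=\sigma^{-2}E[f'(w\cdot x)^2xx^T].$$
A rule is Fisher efficient at $w^*$ if $tE[(w_t-w^*)(w_t-w^*)^T]\to G^{-1}(w^*)$.

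**Theorem 3.** (i) For every positive gain $\lambda_t\to\infty$, a single rule is Fisher efficient at every interior point $w^*$ of $Q$, for every $\sigma>0$ and every input distribution with $E|x|^{36}<\infty$ and $E[xx^T]$ nonsingular.

(ii) Fix $\sigma$. No rule with constant gain is Fisher efficient at every interior point of $Q$ for both of the following input distributions: $N(0,I)$, and the equal mixture of $N(0,I)$ with a point mass at zero.

**Proof.** (i) The moment assumption gives $E[b^{12}]<\infty$. With $\kappa(x)=\min_{w\in Q}f'(w\cdot x)>0$, the mean value theorem gives
$$(w-w^*)\cdot\nabla L(w)\ge E\big[\kappa(x)^2\{(w-w^*)\cdot x\}^2\big].$$
This quadratic form is positive definite, so the teacher is admissible. Since $K=\sigma^2G$ and $\Sigma=\sigma^4G$, the limit in (4.2) is $G^{-1}$.

(ii) Suppose such a rule exists, and write $v$ for the true parameter. For either input distribution, put
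$$R_t(v)=t\,E_v[(w_t-v)^TG(v)(w_t-v)],\qquad\beta_t(v)=E_vw_t-v.$$
The functions $R_t$ are continuous and converge pointwise to $n$. By Baire's theorem, there is a ball in $Q$ on which they are uniformly bounded for both distributions. Let $\pi$ be a smooth probability density compactly supported inside this ball.

We integrate by parts as in the van Trees inequality (Gill and Levit, 1995). The score of the sample is $\sqrt t\,GS_t$, and $w_t$ is bounded. Differentiating $E_vw_t$ under the integral therefore gives $E_v[u_t^TGS_t]=n+\operatorname{div}\beta_t$. Hence
$$\int\pi\,E_v[Y_t^TGY_t]\,dv=\int\pi\,(R_t-n)\,dv+2\int\nabla\pi\cdot\beta_t\,dv.$$
The right side tends to zero by dominated convergence.

Along a subsequence, then, $Y_t\to0$ in mean square for $\pi$-almost every $v$, under both input distributions. Fix such a $v$. Let $q_1$ be the teacher with normal inputs and $q_0$ the teacher with mixed inputs. Then $q_1\le2q_0$, $\Sigma_1$ is nonsingular, and $K_0=K_1/2$. This contradicts Theorem 2. ∎

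## Conclusions

For smooth losses and admissible teachers, an on-line learner can match batch estimation asymptotically while keeping only its current estimate and the time. It needs neither a realizable teacher nor knowledge of the metric. An arbitrarily slow growth of the gain suffices, and some growth is necessary already for a simple perceptron.

The result concerns what is attainable in the limit. The rule uses second derivatives of the loss on the current example, and its constants are very large, so we do not propose it as a practical replacement for averaging. Risks with several local minima in $Q$ are not covered.
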